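# Limits of collaborative causal inference: site sizes, rounds and message length

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Shi and Song estimate a treatment effect in a multicenter study by passing summary statistics from one site to the next. For a propensity score with a fixed number of parameters, they match the pooled analysis to first order. We determine how far any such relay can go when this restriction is lifted.

Suppose that $N$ i.i.d. patients with binary outcomes are held by sites of arbitrary sizes, that overlap holds, and that the $d$ covariates have a density bounded away from zero and infinity. Let the propensity score and the outcome regressions have known Hölder smoothness $\alpha$ and $\beta$, with $\alpha+\beta>0$. Each site may send $B\ge\log^3N$ bits in total, over any number of rounds. We find the minimax mean squared error up to a factor $N^{o(1)}$. To this accuracy, one round is optimal and the order of the sites is irrelevant.

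When $\alpha+\beta>d/2$ and every site is polynomially smaller than $N^{d/(2\alpha+2\beta)}$, root-$N$ estimation requires $B\ge N^{\kappa-o(1)}$, where
$$\kappa=\frac{(d/2-\alpha)_++(d/2-\beta)_+}{\alpha+\beta}.$$
If also $\alpha,\beta>0$, then $N^\kappa\log^6N$ bits suffice for semiparametric efficiency. We give corresponding bounds for a saturated logistic propensity score of growing dimension.

## 1 Introduction

Patient records from different clinical centers often cannot be merged. Hu et al. (2022), building on Luo and Song (2020), address this with the collaborative operation of linked analysis (COLA). Each site updates an estimate and two matrices and hands them to the next site, in one, two or three rounds. The result is asymptotically equivalent to the inverse probability weighted estimator from the pooled data. Their theory assumes a correct propensity score model of fixed dimension, and they examine the number of rounds and the order of the sites by simulation.

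With pooled data, a parametric model is unnecessary. Root-$N$ estimation is possible when the two nuisance functions have total smoothness $\alpha+\beta>d/2$ (Robins et al., 2008, 2009), without any smoothness of the covariate density (Liu et al., 2017). Since the target is one number, one might hope that a relay could do the same with short messages, perhaps by using more rounds or starting at the largest site.

Existing lower bounds do not settle this. Quan and Lin (2022) bound the memory needed for one-pass nonparametric regression, where a whole function must be stored. Zhu and Lafferty (2018), Cai and Wei (2022) and Szabó et al. (2022) study function estimation or testing with a central server. Closest in technique is uniformity testing with limited memory, studied for one pass by Diakonikolas et al. (2019) and Canonne and Yang (2024), and for several passes by Li and Lyu (2025). There the null distribution is known and observations arrive singly. In our problem both hypotheses involve two unknown functions of different smoothness, and each site can compute freely on its own patients.

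We find the minimax exponent for every smoothness pair, every list of site sizes and every message budget above $\log^3N$. One consequence concerns small sites when $\alpha+\beta>d/2$. Polylogarithmic messages then permit root-$N$ estimation if and only if *each* nuisance function has smoothness at least $d/2$. This is the classical Donsker boundary. Sample splitting removes it for pooled data, but no number of rounds removes it for a relay with such short messages.

The main step is a bound on the information that a relay gains from patients at different sites. We split the score over nested blocks of sites and treat each block as one party in a two-party protocol. Streams have been reduced to two-party problems by Dinur (2020) and Li and Lyu (2025), and scores have been projected on transcripts by Barnes et al. (2020). Our Lemma 1 is a mean-square relative of inequalities of Hadar et al. (2019) and Liu (2021), proved with the opposite-order conditioning familiar from Barak et al. (2013). The prior adds moment matching to bump perturbations like those of Robins et al. (2009). Zeng et al. (2024) and Aronow and Lopatto (2026) use moment matching in related pooled problems, and we claim no novelty for the case of a single site.

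Section 2 defines the models and the class of relays. Section 3 constructs a one-round procedure, Section 4 states the results, and Section 5 gives examples. Section 6 discusses their scope. Proofs are in the appendices.

## 2 Basic setup

Site $k=1,\dots,K$ holds $n_k\ge1$ patients, and $N=\sum_kn_k$. The site sizes are fixed and known. We number the patients consecutively along the sites and observe $Z=(X,A,Y)$ for each, with $A,Y\in\{0,1\}$. Write $e(x)=\mathrm{pr}(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. The target is
$$\Delta=E\{\mu_1(X)-\mu_0(X)\},$$
which is the average treatment effect under consistency and ignorability.

### 2.1 Models

Fix $0<c_0\le1/4$ and $L\ge1$.

**Assumption 1 (Sampling and overlap).** The patients are i.i.d., and $c_0\le e\le1-c_0$.

**Assumption 2 (Smooth model).** $X\in[0,1]^d$ has an unknown density $f$ with $c_0\le f\le1/c_0$. The Hölder norms satisfy $\|e\|_{C^\alpha}\le L$ and $\|\mu_a\|_{C^\beta}\le L$, for known $\alpha,\beta\ge0$ with $\alpha+\beta>0$. Smoothness zero means that the function is only measurable and bounded.

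**Assumption 3 (Saturated logistic model).** $X$ takes $p$ values, each with probability in $[c_0/p,\,1/(c_0p)]$, where $p\ge4$ is a power of two. The outcome regressions are unrestricted.

Assumptions 2 and 3 are alternatives. Under Assumption 3, logistic regression on the stratum indicators is correctly specified, as COLA requires. Under Assumption 2 we write
$$s=(\alpha+\beta)/d,\qquad r=\min(\alpha,\beta)/d,$$
so that $s\ge2r$. Constants $c$ and $C$ may depend on $d,\alpha,\beta,c_0,L$ and on a fixed $\epsilon>0$, and on nothing else.

### 2.2 Relays

In one round of a *relay*, site 1 sends a message to site 2, site 2 sends one to site 3, and so on. Site $K$ then broadcasts a message to all sites. A message may be any measurable function of the sender's data, everything the sender has received so far, and a shared random seed. After the last round, site $K$ reports an estimate $\hat\Delta$ based on all that it holds.

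The messages of round $i$ have a prespecified length of $B_i$ bits. The relay has *budget* $B$ if $\sum_iB_i\le B$. The one-, two- and three-round versions of COLA, run at finite precision, are relays.

Let $R(B)$ be the infimum, over relays with budget $B$, of the supremum over the model of $E(\hat\Delta-\Delta)^2$. Let $R_1(B)\ge R(B)$ be the same quantity for one-round relays.

## 3 Implementation

We describe a one-round estimator of $\psi=E\{\mu_1(X)\}$ in the smooth model. The control arm is handled by replacing $A$ with $1-A$. A *level* is a number $D\in\{1,2^d,2^{2d},\dots\}$, at which $[0,1]^d$ is divided into $D$ equal cubes. Put
$$w_D(n)=1\{n\ge D\}\min(D^{2r},\,n/D).$$

### 3.1 An estimator on one cube

For a cube $Q$ at level $D$, let $\phi$ be the vector of monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, in coordinates that map $Q$ to the unit cube. Define
$$\tau_Q(Z)=D\,1_Q(X)\,(\phi,\ A\phi\phi^{\mathrm T},\ AY\phi),\qquad \vartheta_Q=E\tau_Q(Z),\qquad \psi_Q=F(\vartheta_Q),$$
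where $F(x,G,y)=x^{\mathrm T}G^{-1}y$. Over the whole model, $\vartheta_Q$ stays in a compact set on which $G$ is positive definite. We modify $F$ outside a neighborhood of that set so that it is smooth and compactly supported.

Given a batch of $M$ patients, split it into $q+1$ equal folds, dropping at most $q$ patients. Let $\hat\vartheta_0,\dots,\hat\vartheta_q$ be the fold means of $\tau_Q$. Let $\hat\psi_Q$ be the average, over the cyclic shifts of the folds, of
$$\sum_{i=0}^q\frac1{i!}F^{(i)}(\hat\vartheta_0)[\hat\vartheta_1-\hat\vartheta_0,\dots,\hat\vartheta_i-\hat\vartheta_0].\tag{1}$$
This is the sample-split Taylor correction of Koltchinskii and Li (2023). The order $q$ is a large constant, so $\hat\psi_Q$ depends on a bounded number of sums.

Let $\psi(D)$ be the average of $\psi_Q$ over the cubes at level $D$. The increment $\delta(D)=\psi(2^dD)-\psi(D)$ is the average over these cubes of
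$$\delta_Q=2^{-d}\sum_{Q'\text{ child of }Q}\psi_{Q'}-\psi_Q.$$
We estimate $\delta_Q$ by $\hat\delta_Q$, which applies (1) to $Q$ and to its children on the *same* batch. The leading errors then cancel, as in multilevel Monte Carlo (Giles, 2008).

### 3.2 Two schemes for an increment

*Site-wise scheme.* Every site with $n_k\ge DN^\epsilon$ averages $\hat\delta_Q$ over all cubes, using its own patients. These averages are combined with weights proportional to $n_kw_D(n_k)$. The message carries one running sum.

*Rotating scheme.* Let $m\le D$ be a power of two, and put
$$T=\min\{D/m,\ \lceil ND^{-1-s}\rceil\}.$$
Divide the patients into $T$ consecutive batches of size $\lfloor N/T\rfloor$, ignoring site boundaries. Use the seed to draw $mT$ cubes without replacement, and assign $m$ of them to each batch.

The message carries the sums for the current $m$ cubes. When a batch ends, its $m$ values of $\hat\delta_Q$ are added to a running total and the sums are cleared. The estimate of $\delta(D)$ is the mean of all $mT$ values.

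### 3.3 A one-round algorithm

Choose a power of two $m$ and levels $D_0\le m$ and $D_1\le 2^dN$. Report
$$\hat\psi=\hat\psi(D_0)+\sum_{D_0\le D<D_1}\hat\delta(D).\tag{2}$$
Here $\hat\psi(D_0)$ averages $\hat\psi_Q$ over level $D_0$, with all patients as one batch. Each $\hat\delta(D)$ comes from one of the two schemes, the rotating scheme using $\min(m,D)$ cubes at a time. All levels run together.

Every stored number, and the Lipschitz constant of every operation, is bounded by a power of $N$. Rounding to $O(\log N)$ bits therefore changes (2) by at most $N^{-2}$, and we ignore it. The message length is at most $Cm\log^2N$.

## 4 Large-sample properties

For real $D\ge1$, define
$$J(D)=\sum_{k=1}^Kn_kw_D(n_k)+\frac{NB}{D}\,w_D(N),\qquad R^*=\frac1N+\sup_{D\ge1}\min\Big\{D^{-2s},\ \frac1{J(D)}\Big\},\tag{3}$$
with $1/0=\infty$. Confounding at resolution $D$ can bias the estimate by $D^{-s}$, and $J(D)$ measures the precision with which that bias can be estimated. Its first term comes from work within sites and its second from the messages.

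**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is an $N_0$ such that, for all $N\ge N_0$ and all site sizes,*
$$R(B)\ge N^{-\epsilon}R^*\quad(B\ge1),\qquad R_1(B)\le N^{\epsilon}R^*\quad(B\ge\log^3N).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\alpha+\beta>d/2$, and let $\kappa=\{(d/2-\alpha)_++(d/2-\beta)_+\}/(\alpha+\beta)$.*

*(a) If $\alpha,\beta>0$ and $B\ge N^\kappa\log^6N$, then for any site sizes a one-round relay satisfies, uniformly over the model,*
$$N\,E\Big\{\hat\Delta-\frac1N\sum_{i=1}^N\iota(Z_i)\Big\}^2\to0,\qquad \iota=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{e}-\frac{(1-A)(Y-\mu_0)}{1-e}.$$
*It thus attains the efficiency bound $\mathrm{var}(\iota)$ of Hahn (1998).*

*(b) Fix $\epsilon>0$. If $1\le B\le N^{\kappa-\epsilon}$ and $\max_kn_k\le N^{1/(2s)-\epsilon}$, then $R(B)\ge N^{-1+\epsilon/4}$ for all large $N$.*

For the logistic model, let $N_{\ge x}=\sum_kn_k1\{n_k\ge x\}$ count the patients at sites of size at least $x$.

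**Theorem 3.** *Under Assumptions 1 and 3, fix $\epsilon>0$ and suppose that $p\le N^{1-\epsilon}$ and $B\ge\log^3N$. For all large $N$ and all site sizes,*
$$\frac{N^{-\epsilon}}{\min(N,\ N_{\ge pN^{-\epsilon}}+NB/p)}\le R(B)\le R_1(B)\le\frac{N^{\epsilon}}{\min(N,\ N_{\ge pN^{\epsilon}}+NB/p)}.$$

Formula (3) involves neither the number of rounds nor the order of the sites. At a fixed total budget $B\ge\log^3N$, neither can improve the minimax exponent.

Theorem 3 describes an effective sample size. A patient at a site much larger than $p$ counts fully. A patient at a site much smaller than $p$ counts as about $\min(1,B/p)$ of a patient. When small sites hold nearly all the data, the messages must therefore grow almost linearly with the propensity score model to keep the pooled rate.

## 5 Examples

*Equal sites.* If every $n_k=n$, then $J(D)\ge N$ for $D\le n$, and only the second term of $J$ remains for $D>n$. Solving $J(D)=D^{2s}$ gives
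$$R^*\asymp N^{-1}+D_*^{-2s},\qquad D_*=\max\Big[n,\ \min\big\{N,\ (NB)^{1/(1+2s-2r)},\ (N^2B)^{1/(2+2s)}\big\}\Big].$$
In particular $R^*\asymp N^{-1}$ once $n\ge N^{1/(2s)}$, so the exponent in the site-size condition of Theorem 2(b) cannot be raised.

*Moderate smoothness.* Take $d=10$, $\alpha=\beta=3$ and sites of bounded size. Pooled data allow efficient estimation. With polylogarithmic messages the risk is $N^{-3/4+o(1)}$, and the pooled rate requires $N^{2/3-o(1)}$ bits.

*One large site.* Hu et al. (2022) impose no smoothness on the outcome regressions, which corresponds to $\beta=0$. Then $\kappa=d/(2\alpha)$ is positive for every finite $\alpha>d/2$. Take $\alpha=d$, one site of size $N^\nu$ with $\nu<1$, all other sites of bounded size, and polylogarithmic messages. The risk is $N^{-\max(\nu,2/3)+o(1)}$, wherever the large site is placed. This is the better of the rates that the large site and the small sites attain separately.

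## 6 Discussion

The results of Hu et al. (2022) concern a model of fixed dimension, and nothing here conflicts with them. For small sites, their short messages extend to nonparametric models in which both nuisance functions have smoothness at least $d/2$, where one round even attains the efficiency bound. Below that smoothness, no choice of summary statistics keeps the root-$N$ rate with polylogarithmic messages.

The lower bounds also apply to the log risk ratio and the log odds ratio, because our hard distributions have arm means $1/2$ and $1/2+\Delta$. Taking $n_k=1$, they apply to streaming algorithms, with $B$ equal to the memory times the number of passes.

Several limitations remain. Theorems 1 and 3 do not identify subpolynomial factors, and the procedure uses known smoothness. A smoother covariate density could make sites of intermediate size more useful. The lower bounds are also specific to relays, since a server that retained a short message from every single-patient site could collect the records themselves.

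## Appendix A Proofs of the lower bounds

### A.1 A two-party inequality

**Lemma 1.** *Let $\mathsf a=(\mathsf a_1,\dots,\mathsf a_D)$ and $\mathsf b=(\mathsf b_1,\dots,\mathsf b_D)$ consist of $2D$ independent random elements. Let $\Pi=\Pi(\mathsf a,\mathsf b)$ take at most $2^B$ values, each on a product set. Suppose that $V_j=V_j(\mathsf a_j)$ and $\zeta_j=\zeta_j(\mathsf b_j)$ have mean zero, are bounded by one in absolute value, and are each nonzero with probability at most $\gamma\le1$. Then*
$$E\Big[\Big\{E\Big(\sum_jV_j\zeta_j\,\Big|\,\Pi,\mathsf b\Big)\Big\}^2\Big]\le96\gamma B.$$

*Proof.* Adjoin independent uniform variables to $\mathsf a_j$ and $\mathsf b_j$. We can then find events $\mathcal A_j\in\sigma(\mathsf a_j)$ and $\mathcal B_j\in\sigma(\mathsf b_j)$, of probability exactly $\gamma$, outside which $V_j$ and $\zeta_j$ respectively vanish.

Given $\Pi$, the vectors $\mathsf a$ and $\mathsf b$ are independent. Let $\mathcal G_j=\sigma(\Pi,\mathsf a_{<j},\mathsf b_{>j})$, and put
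$$\bar V_j=E(V_j\mid\mathcal G_j),\qquad\bar\zeta_j=E(\zeta_j\mid\mathcal G_j),\qquad T_j=(V_j-\bar V_j)(\zeta_j-\bar\zeta_j).$$
Then $T_j$ has mean zero given $(\Pi,\mathsf a_{<j},\mathsf b)$, and also given $(\Pi,\mathsf a,\mathsf b_{>j})$. It is therefore orthogonal to every function of $(\Pi,\mathsf b)$, and to $T_i$ and $V_i\zeta_i$ for $i\ne j$. The products $V_j\zeta_j$ are mutually orthogonal too. Hence the left side of the lemma is at most
$$E\Big\{\sum_j(V_j\zeta_j-T_j)\Big\}^2=\sum_jE\{\bar V_j\zeta_j+\bar\zeta_j(V_j-\bar V_j)\}^2\le\sum_jE(\bar V_j^2y_j+\bar\zeta_j^2x_j),\tag{4}$$
where $x_j=\mathrm{pr}(\mathcal A_j\mid\mathcal G_j)$ and $y_j=\mathrm{pr}(\mathcal B_j\mid\mathcal G_j)$.

Drop the index $j$. Let $H_a$ be the $L^2$ distance between the square-root densities of the conditional law of $\mathsf a_j$ given $\mathcal G_j$ and its unconditional law. Define $H_b$ likewise, and put $H^2=H_a^2+H_b^2$. We have
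$$|\bar V|\le\min(x,2H_a),\qquad|\sqrt x-\sqrt\gamma|\le H_a,$$
and similarly for $\bar\zeta$ and $y$. We claim that
$$\bar V^2y+\bar\zeta^2x\le4(x-\gamma)(y-\gamma)+48\gamma H^2.\tag{5}$$

- If $x,y>4\gamma$, the left side is at most $2xy\le\frac{32}9(x-\gamma)(y-\gamma)$.
- If $x,y\le4\gamma$, the left side is at most $16\gamma H^2$, and $4|x-\gamma||y-\gamma|\le36\gamma H_aH_b\le18\gamma H^2$.
- If $x\le4\gamma<y$, then $y\le4H_b^2$. The left side is at most $2xy\le32\gamma H_b^2$, and $-4(x-\gamma)(y-\gamma)\le4\gamma y\le16\gamma H_b^2$. The remaining case is symmetric.

Conditional independence gives $E(xy)=\mathrm{pr}(\mathcal A\cap\mathcal B)=\gamma^2$, so the first term on the right of (5) has mean zero. Finally, $H_a^2$ is at most the corresponding Kullback–Leibler divergence. By the chain rule, $\sum_jEH_{a,j}^2$ is at most the mutual information between $\mathsf a$ and $\Pi$, and hence at most $B$. The same holds for $\mathsf b$, taken in reverse order. Substituting (5) in (4) completes the proof. ∎

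### A.2 A family of distributions

Let $P_0$ be a law under which $X$ is uniform and $A,Y$ are fair coins, all independent. Divide the covariate space into $D$ cells of equal probability, and cell $j$ into equal halves $Q_j^+$ and $Q_j^-$. Let $\varphi_j$ be supported in $Q_j^+$, with
$$|\varphi_j|\le1,\qquad\int\varphi_j\,dP_0=0,\qquad\int\varphi_j^2\,dP_0=c_\varphi/D,$$
for a constant $c_\varphi>0$. Let $\chi$ and $\chi'$ be the functions $1-a$ and $a(2y-1)$ of $z=(x,a,y)$, in either order.

Fix $0<\sigma\le\rho\le1/8$. Cell $j$ has parameters $t_j\in[3/4,5/4]$, $u_j\in\{-1,1\}$ and $\xi_j\in[-1,1]$. On this cell, the density with respect to $P_0$ is
$$\mathcal L(z)=t_j1_{Q_j^+}(x)+(2-t_j)1_{Q_j^-}(x)+u_j\varphi_j(x)\{\rho\chi(z)+\sigma\xi_j\chi'(z)\}.\tag{6}$$
Thus $\mathcal L\ge5/8$, and each cell has probability $1/D$ whatever the parameters.

Let $v_j$ and $v_j'$ be the coefficients of $a(2y-1)\varphi_j$ and $(1-a)\varphi_j$ in (6). On $Q_j^+$,
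$$f=t_j+\frac{v_j'\varphi_j}2,\qquad e=\frac1{2+v_j'\varphi_j/t_j},\qquad\mu_1=\frac12+\frac{v_j\varphi_j}{2t_j},\qquad\mu_0=\frac12.\tag{7}$$
On $Q_j^-$ we have $f=2-t_j$ and $e=\mu_0=\mu_1=1/2$. Here $f$ is the density relative to the uniform law. Consequently,
$$\Delta=\frac{c_\varphi\rho\sigma}{4D}\sum_j\frac{\xi_j}{t_j}.\tag{8}$$

Fix $\epsilon\in(0,1)$ and an integer $q\ge4/\epsilon$. For $t$ uniform on $[3/4,5/4]$, let $g$ be the residual of $1/t$ after $L^2$ projection on the polynomials of degree at most $q$, scaled so that $|g|\le1$. Then $g$ is orthogonal to these polynomials, and $E\{g(t)/t\}>0$.

For $|\theta|\le1/2$, define a prior under which the cells are independent, $t_j$ is uniform, $u_j$ is an independent fair sign, and $\xi_j$ given $t_j$ has density $\{1+\theta g(t_j)\xi\}/2$. Write $E_\theta$ for expectation under this prior and the data. Put
$$\Gamma(n)=1\{n\ge DN^{-\epsilon}\}\min\{1,\rho^2(1+n/D)\},\qquad\mathcal J=\sum_kn_k\Gamma(n_k)+\frac{NB}D\,\Gamma(N).$$

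**Proposition 1.** *If $D\ge N^\epsilon$, $B\ge1$ and $\sigma^2(\mathcal J+1)\le N^{-3\epsilon}$, then for all large $N$ every relay with budget $B$ has worst-case risk at least $c\rho^2\sigma^2$ over the family (6).*

*Proof.* Let site $K$ append $h=1\{\hat\Delta>0\}$ to its last broadcast. By (8), under $\theta=\pm1/2$ the target has mean $\pm2c_1\rho\sigma$ for a constant $c_1>0$, and variance $O(\rho^2\sigma^2/D)$. Thus $\pm\Delta\ge c_1\rho\sigma$ with probability tending to one. It suffices to show that $E_{1/2}h-E_{-1/2}h\to0$ uniformly over relays, for then one of the two priors gives $|\hat\Delta-\Delta|\ge c_1\rho\sigma$ with probability at least $1/3$.

We fix the seed, so that the relay is deterministic. If $N<DN^{-\epsilon}$, we give all patients to a single site. This can only help the relay and leaves $\mathcal J=0$.

*Step 1: Poisson sampling.* Put $\ell=\log N$. Given the parameters, let $U$ and $W$ be independent Poisson processes of pairs (time, $z$), with time in $(0,N]$. Their intensities per unit time are $\ell(2\mathcal L-1)\,dP_0$ and $\ell\,dP_0$.

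The superposition has intensity $2\ell\mathcal L\,dP_0$. Let patient $i$ be its first point in $(i-1,i]$, with a default value if there is none. Some interval is empty with probability at most $1/N$, and otherwise the sample has the correct law. We may therefore work with these processes. Note that $W$ is independent of $U$ and the parameters.

For a block $I$ of consecutive sites with $|I|$ patients, let $U_I$ and $W_I$ be the restrictions to its time interval. The number of points of either in a given cell is Poisson with mean $\lambda_I=\ell|I|/D$, whatever the parameters. We write $\Omega$ for the block of all sites.

*Step 2: the derivative.* Put
$$V_j(I)=\sum_{z\in W_I}2\varphi_j(x)\chi'(z).$$
Increasing $\xi_j$ by $\eta$ has the same effect on the superposition as multiplying the intensity of $W$ by $1+2\eta\sigma u_j\varphi_j\chi'$. This leaves the total intensity unchanged, so the likelihood ratio is the product of these factors over the points of $W$. Since $h$ depends only on the superposition,
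$$\partial_{\xi_j}E(h\mid\text{parameters})=\sigma u_jE\{hV_j(\Omega)\mid\text{parameters}\}.$$
The $\theta$-derivative of the density of $\xi_j$ is $-\partial_\xi\{g(t_j)(1-\xi^2)/4\}$. Integration by parts gives
$$\frac d{d\theta}E_\theta h=\sigma E_\theta\Big\{h\sum_j\omega_jV_j(\Omega)\Big\},\qquad\omega_j=\frac{u_jg(t_j)(1-\xi_j^2)}{2\{1+\theta g(t_j)\xi_j\}},$$
where $|\omega_j|\le1$. Let $m_j(I)=E_\theta(\omega_j\mid U_I)$, which depends only on the points of $U_I$ in cell $j$. Conditioning on $(U,W)$ yields
$$\frac d{d\theta}E_\theta h=\sigma E_\theta\{h\,\langle m(\Omega),V(\Omega)\rangle\}.\tag{9}$$
All the bounds below are uniform in $\theta$.

*Step 3: two properties of $m$.* First,
$$m_j(I)=0\quad\text{if $U_I$ has at most $q$ points in cell $j$.}\tag{10}$$
Indeed, the likelihood of these points is a polynomial in $t_j$ of degree at most $q$. The product of $\omega_j$ and the prior density is a constant multiple of $u_jg(t_j)(1-\xi_j^2)$, so integration over $t_j$ gives zero.

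Second, for each fixed $b\ge2$,
$$\|V_j(I)\|_b\le C_b(1+\lambda_I)^{1/2},\qquad\|m_j(I)\|_b\le C_b\min\{1,\rho(1+\lambda_I)^{1/2}\}.\tag{11}$$
The first bound holds because $V_j(I)$ is a centered compound Poisson variable with bounded jumps.

For the second, $\omega_j$ is $u_j$ times a function of $(t_j,\xi_j)$ bounded by one. Jensen's inequality gives
$$\|m_j(I)\|_b\le\|E(u_j\mid U_I,t_j,\xi_j)\|_b=\|\tanh\Lambda\|_b,$$
where
$$\Lambda=\sum_{z\in U_I}\operatorname{artanh}\varkappa(z),\qquad\varkappa=\frac{2\varphi_j(\rho\chi+\sigma\xi_j\chi')}{2t_j-1}.$$
Here $|\varkappa|\le4\rho\le1/2$ and $\int\varkappa\,dP_0=0$, while $2\mathcal L-1=(2t_j-1)(1+u_j\varkappa)$ on $Q_j^+$. Given the parameters, $\Lambda$ is therefore compound Poisson with jumps $O(\rho)$ and mean $O(\lambda_I\rho^2)$. So $\|\Lambda\|_b\le C_b\{\lambda_I\rho^2+\rho(1+\lambda_I)^{1/2}\}$, and (11) follows from $|\tanh\Lambda|\le\min(1,|\Lambda|)$.

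*Step 4: nested blocks.* Call a site $l$-marked if one of its patient numbers is a multiple of $2^l$. Let $\mathcal I_l$ be the partition whose blocks are the single $l$-marked sites and the maximal runs of other sites.

These partitions are nested. The partition $\mathcal I_0$ consists of single sites, and $\mathcal I_l=\{\Omega\}$ once $2^l>N$. For $2^l\le N$, there are at most $3N/2^l$ blocks in $\mathcal I_l$. If $I^+\in\mathcal I_{l+1}$ contains $I\in\mathcal I_l$, then either $I^+=I$ or $|I^+|<2^{l+1}$.

Telescoping $m$ along the blocks that contain each site gives
$$\langle m(\Omega),V(\Omega)\rangle=\sum_k\langle m(\{k\}),V(\{k\})\rangle+\sum_{l:\,2^l\le N}\ \sum_{I\in\mathcal I_l}S_I,\tag{12}$$
where $S_I=\langle\zeta(I),V(I)\rangle$ and $\zeta(I)=m(I^+)-m(I)$.

Given $U$, the terms of the first sum are independent and centered. The $k$th has second moment at most $4\ell n_k\max_jEm_j(\{k\})^2$. If $n_k\ge DN^{-\epsilon}$, this maximum is at most $C\ell\,\Gamma(n_k)$ by (11). Otherwise it is at most $(\ell N^{-\epsilon})^{q+1}\le N^{-3}$ by (10). The first sum in (12) thus has $L^2$ norm at most $C\ell(\mathcal J+1)^{1/2}$.

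With a single site the second sum vanishes. In Steps 5 and 6 we may therefore assume $D\le N^{1+\epsilon}$.

*Step 5: separating the blocks.* Fix $l$. Let $\Pi_I$ record all messages that enter or leave $I\in\mathcal I_l$, including the broadcasts. It has at most $3(B+1)\le6B$ bits. Let $\Pi=(\Pi_I)_{I\in\mathcal I_l}$, which determines $h$.

A consistent list of messages occurs if and only if every block, when fed its listed incoming messages, produces its listed outgoing ones. This follows by induction on the order of transmission. Each value of $\Pi$ is thus taken on a product set over the blocks. Likewise, each value of $\Pi_I$ is taken on a product of a set of data inside $I$ and a set of data outside it.

It follows that the $W_I$ are independent given $(U,\Pi)$, and that
$$\bar S_I:=E(S_I\mid U,\Pi)=E(S_I\mid U,W_{I^c},\Pi_I).$$
For $I\ne I'$ we obtain $E(\bar S_I\bar S_{I'})=E(S_IS_{I'})=0$. Hence
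$$\Big|E\Big(h\sum_{I\in\mathcal I_l}S_I\Big)\Big|\le\Big(\sum_{I\in\mathcal I_l}E\bar S_I^2\Big)^{1/2}.\tag{13}$$

*Step 6: one block.* Suppose $I\ne I^+$, since otherwise $S_I=0$. Put $\lambda=\ell2^{l+1}/D$, and condition on $U_I$.

Let $\mathsf a_j$ be the points of $W_I$ in cell $j$. Let $\mathsf b_j$ be the points of $U_{I^c}$ and $W_{I^c}$ in that cell. These $2D$ elements are conditionally independent. The variables $V_j=V_j(I)$ and $\zeta_j=\zeta_j(I)$ are functions of $\mathsf a_j$ and $\mathsf b_j$ respectively, with conditional mean zero.

The variable $V_j$ vanishes outside the event $\mathcal A_j$ that $W_I$ has a point in cell $j$. Cell counts carry no information about the parameters, so $\zeta_j$ vanishes outside the event $\mathcal B_j$ that $U_{I^+\setminus I}$ has a point there. Both events have conditional probability at most $\min(1,\lambda)$.

To apply Lemma 1, we truncate at
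$$\tau_1=N^{\epsilon/4}(1+\lambda)^{1/2},\qquad\tau_2=N^{\epsilon/4}\Gamma(N)^{1/2}.$$
Let $\tilde V_j$ be $V_j1\{|V_j|\le\tau_1\}$ minus the multiple of $1_{\mathcal A_j}$ that restores mean zero. Define $\tilde\zeta_j$ in the same way from $\tau_2$ and $\mathcal B_j$, conditionally on $U_I$. These variables are bounded by $2\tau_1$ and $2\tau_2$, and vanish outside $\mathcal A_j$ and $\mathcal B_j$. Moreover,
$$E(V_j-\tilde V_j)^2\le E[V_j^21\{|V_j|>\tau_1\}],$$
and likewise for $\zeta_j$. By (11) with $b$ large, both errors are smaller than any fixed power of $1/N$. Replacing $S_I$ with $\langle\tilde\zeta,\tilde V\rangle$ therefore changes it by at most $N^{-3}$ in $L^2$.

Lemma 1, applied conditionally on $U_I$, now gives
$$E\bar S_I^2\le C\min(1,\lambda)\tau_1^2\tau_2^2B+2N^{-6}\le CN^\epsilon\lambda\,\Gamma(N)B+2N^{-6}.$$
Summing over at most $3N/2^l$ blocks bounds (13) by $C\{N^\epsilon\ell(\mathcal J+1)\}^{1/2}$. There are $O(\ell)$ values of $l$. By (9) and (12),
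$$\Big|\frac d{d\theta}E_\theta h\Big|\le C\sigma N^{\epsilon/2}\ell^{3/2}(\mathcal J+1)^{1/2}\le CN^{-\epsilon}\ell^{3/2}.$$
Integration over $\theta\in[-1/2,1/2]$ completes the proof. ∎

### A.3 Lower bounds in Theorems 1–3

In both models $R(B)\ge c/N$, by comparing two constant outcome regressions that differ by $cN^{-1/2}$.

*Theorem 1.* Fix a real $D'\ge1$, and take a level $D$ with $D'N^\epsilon\le D\le2^dD'N^\epsilon$. Let the cells be the cubes at this level, and let the $\varphi_j$ be rescaled copies of one smooth function supported inside a half cube. Set
$$\rho=cD^{-r},\qquad\sigma=cN^{-2\epsilon}\min\{D^{r-s},\ (D')^rJ(D')^{-1/2}\}.$$
Then $\sigma\le\rho$, because $s\ge2r$.

Take $\chi=1-a$ if $\alpha\le\beta$, and $\chi=a(2y-1)$ otherwise. In (7), the perturbations of $e$ and $\mu_1$ then have amplitudes $O(cD^{-\alpha/d})$ and $O(cD^{-\beta/d})$, on cubes of side $D^{-1/d}$. For small $c$, the family lies in the model.

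If $n\ge DN^{-\epsilon}$, then $n\ge D'$. Hence $\Gamma(n)\le2(D')^{-2r}w_{D'}(n)$ for all $n$, and $\mathcal J\le2(D')^{-2r}J(D')$. Proposition 1 applies and gives
$$R(B)\ge c\rho^2\sigma^2\ge cN^{-(4+2s)\epsilon}\min\{(D')^{-2s},\ 1/J(D')\}.$$
Take the supremum over $D'$ and rename $\epsilon$. ∎

*Theorem 2(b).* The exponent can be written as
$$\kappa=\max\{(1/2-r)_+,\ 1-s\}/s,\tag{14}$$
and the hypothesis forces $\kappa>0$. Take $D=N^{1/(2s)-\epsilon/3}$, which exceeds every $n_k$. Then
$$J(D)=\frac{NB}{\max(D^{1-2r},\ D^2/N)}\le NB\,N^{-\kappa+2\epsilon/3}\le N^{1-\epsilon/3}.$$
Also $D^{-2s}\ge N^{-1+\epsilon/3}$. Thus $R^*\ge N^{-1+\epsilon/3}$, and the lower bound of Theorem 1 gives the claim. ∎

*Theorem 3.* If $p\le N^\epsilon$, the bound $c/N$ suffices. Otherwise form $D=p/4$ cells of four strata each, and let $\varphi_j$ equal $1$ and $-1$ on the two strata in $Q_j^+$. Apply Proposition 1 with $\epsilon/5$ in place of $\epsilon$, with $\rho=1/8$, and with
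$$\sigma^2=\frac{N^{-4\epsilon/5}}{N_{\ge pN^{-\epsilon}}+4NB/p}.$$
For large $N$ the denominator is at least $\max(\mathcal J,1)$, so the hypotheses hold. Combining $R(B)\ge c\sigma^2$ with $R(B)\ge c/N$ proves the lower bound. ∎

## Appendix B Proofs of the upper bounds

### B.1 Properties of the cube estimators

Write $\iota_1=\mu_1+A(Y-\mu_1)/e$.

**Lemma 2.** *Fix $\epsilon>0$, and take $q$ and $N$ large enough. For cubes at level $D$ and a batch of size $M\ge DN^\epsilon$, the following hold uniformly over the smooth model.*

*(a) $\psi_Q=D\int_Qf\mu_1+O(D^{-s})$. Hence $|\psi(D)-\psi|\le CD^{-s}$ and $|\delta_Q|\le CD^{-s}$.*

*(b) $|E\hat\psi_Q-\psi_Q|\le N^{-2}$. The error $\hat\psi_Q-\psi_Q$ is the centered mean, over the patients used, of a function $\iota_Q=D1_Q\{\iota_1+O(D^{-r})\}$, plus a remainder of $L^2$ norm $O(D/M)$.*

*(c) Two statistics that depend only on which patients fall in two different cubes, respectively, and on those patients' data have correlation at most $C/D$ in absolute value.*

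*Proof.* (a) Let $\mu_Q$ and $\pi_Q$ be the projections of $\mu_1$ and $1/e$ on the span of $\phi$, in $L^2(Q,fe\,dx)$. The weight $fe$ is bounded above and below, so these projections are bounded operators in the supremum norm. Taylor approximation gives
$$\|\mu_1-\mu_Q\|_\infty\le CD^{-\beta/d},\qquad\|1/e-\pi_Q\|_\infty\le CD^{-\alpha/d}.$$
Since $\psi_Q=D\int_Qfe\,\pi_Q\mu_Q$, orthogonality yields
$$D\int_Qf\mu_1-\psi_Q=D\int_Qfe\,(1/e-\pi_Q)(\mu_1-\mu_Q)=O(D^{-s}).$$

(b) Let $x_i=\hat\vartheta_i-\vartheta_Q$. The vector $\tau_Q$ is $O(D)$ and has second moment $O(D)$. Rosenthal's inequality gives $\|x_i\|_b\le C_b(D/M)^{1/2}$ for every fixed $b$.

Given $\hat\vartheta_0$, the mean of (1) is the order-$q$ Taylor polynomial of $F$ about $\hat\vartheta_0$, evaluated at $\vartheta_Q$. The bias is therefore $O\{(D/M)^{(q+1)/2}\}$, which is at most $N^{-2}$ for large $q$.

As a function of $x=(x_0,\dots,x_q)$, expression (1) has value $\psi_Q$ and differential $F'(\vartheta_Q)x_1$ at zero. Its second derivative is $O(1+|x|^q)$. Averaging over cyclic shifts gives the stated expansion, with
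$$\iota_Q=F'(\vartheta_Q)\tau_Q=D1_Q\{\mu_Q+A\pi_Q(Y-\mu_Q)\}.$$

(c) The claim is trivial for bounded $D$. Consider first one patient, and two disjoint cubes of probabilities $p_1,p_2\le C/D$. After subtracting constants, the two statistics $G_1$ and $G_2$ vanish outside their cubes. Then $\mathrm{cov}(G_1,G_2)=-EG_1\,EG_2$, and Cauchy–Schwarz gives $(EG_i)^2\le p_i(1-p_i)^{-1}\mathrm{var}(G_i)$. The correlation is thus at most $C/D$.

For independent pairs, the maximal correlation between the two sequences equals the largest maximal correlation within a pair (Witsenhausen, 1975). This extends the bound to the batch. ∎

**Lemma 3.** *Fix $\epsilon>0$, let $D\le N^{1-\epsilon}$, and take $q$ and $N$ large enough. The site-wise and rotating estimators of $\delta(D)$ have mean squared errors at most*
$$\frac C{\sum_{k:\,n_k\ge DN^\epsilon}n_kw_D(n_k)}\qquad\text{and}\qquad\frac{CD}{mNw_D(N)},$$
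*respectively.*

*Proof.* By Lemma 2(b), the linear part of $\hat\delta_Q$ is the centered mean of
$$2^{-d}\sum_{Q'}\iota_{Q'}-\iota_Q=1_Q\,O(D^{1-r}).$$
With Lemma 2(c), the average of $\hat\delta_Q$ over $m$ distinct cubes in one batch therefore has variance at most
$$\frac Cm\Big(\frac{D^{1-2r}}M+\frac{D^2}{M^2}\Big)\le\frac{CD}{mMw_D(M)}.\tag{15}$$
Its bias is $O(N^{-2})$, which is negligible in both bounds. Taking $m=D$ and $M=n_k$, and using independence across sites, proves the first bound.

In the rotating scheme, $T\le D$ and $T\le ND^{-1-s}+1$. Therefore
$$\frac N{TD}\ge\max\Big\{\frac N{D^2},\ \frac1{D^{-s}+D/N}\Big\}.$$
The first term is at least $N^{1/2}$ if $D\le N^{1/4}$. The second is at least $(N^{-s/4}+N^{-\epsilon})^{-1}$ otherwise. So Lemma 2 applies to each batch, with a smaller fixed exponent.

Given the sampled cubes, the batches are independent. By (15), the conditional variance is at most
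$$\frac Cm\Big(\frac{D^{1-2r}}N+\frac{D^2T}{N^2}\Big)\le\frac Cm\Big(\frac{D^{1-2r}}N+\frac{D^{1-s}}N+\frac{D^2}{N^2}\Big).$$
Sampling the cubes adds no error if $T=D/m$. Otherwise, by Lemma 2(a), it adds variance at most $CD^{-2s}/(mT)\le CD^{1-s}/(mN)$. Since $s\ge2r$, the second bound follows. ∎

### B.2 Upper bounds in Theorems 1–3

*Theorem 1.* Let $m$ be the largest power of two allowed by the budget, so that $m\ge cB/\log^2N$. Take $D_0=1$. By Lemma 2, $\hat\psi(1)$ estimates $\psi(1)$ with mean squared error $O(1/N)$.

For $n\ge DN^\epsilon$ we have $w_D(n)\ge N^{-2r\epsilon}w_{DN^\epsilon}(n)$. Also $w_D(N)\ge1$ for $D\le N$, which covers the levels with $D<m$. By Lemma 3, at each level $D\le N^{1-\epsilon}$, the scheme with the smaller bound has mean squared error at most
$$C\Big\{\frac1N+\frac{N^{2r\epsilon}\log^2N}{J(DN^\epsilon)}\Big\}.$$

Let $D_1$ be the first level at which $J(D_1N^\epsilon)\le(D_1N^\epsilon)^{2s}$. It exists because $J$ vanishes beyond $N$. For every level $D<D_1$, we have $DN^\epsilon\le N$ and $1/J(DN^\epsilon)\le R^*$. At the last level, $(D_1N^\epsilon)^{-2s}\le R^*$.

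Apply Lemma 2(a) and Minkowski's inequality to the $O(\log N)$ terms of (2). This gives
$$E(\hat\psi-\psi)^2\le CN^{2s\epsilon}(\log N)^4R^*.$$
The control arm satisfies the same bound. Renaming $\epsilon$ completes the proof. ∎

*Theorem 2(a).* Choose levels
$$D_0=m\asymp N^\kappa\log^3N,\qquad D_1\asymp N^{1/(2s)}\log^{1/4}N,$$
and use the rotating scheme throughout. Since $r>0$ and $s>1/2$, equation (14) gives $\kappa<1/(2s)<1$. Thus $m\le D_1\le N^{1-\epsilon}$ for some fixed $\epsilon>0$. The message length is $O(N^\kappa\log^5N)$.

By Lemma 2(b) and (c), $\hat\psi(m)-\psi(m)$ differs from the centered sample mean of $\iota_1$ by a variable with second moment
$$O(m^{-2r}/N+m/N^2)=o(1/N).$$
By Lemma 3 and (14), each increment has mean squared error at most
$$\frac C{mN}\max\Big(D^{1-2r},\ \frac{D^2}N\Big)\le\frac{CN^\kappa\log^{1/2}N}{mN}\le\frac C{N\log^{5/2}N}.$$
The errors of the $O(\log N)$ increments therefore sum to $o(N^{-1/2})$ in $L^2$. The remaining bias is $O(D_1^{-s})=o(N^{-1/2})$. Subtracting the corresponding expansion for the control arm proves the claim. ∎

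*Theorem 3.* Use the $p$ strata in place of cubes, with $D=p$ and $\phi=1$. Now $\psi$ is exactly the average of the $\psi_Q$, and these are bounded. The arguments for Lemma 2(b) and (c) show that $\hat\psi_Q$ has bias at most $N^{-2}$ and variance $O(p/M)$ when $M\ge pN^{\epsilon/4}$. They also give correlations $O(1/p)$ between strata.

Apply both schemes directly to $\hat\psi_Q$. The site-wise scheme, with weights $n_k$, has mean squared error at most $C/N_{\ge pN^\epsilon}$.

For the rotating scheme, take a power of two $m\asymp\min(p,B/\log^2N)$ within the budget, and put
$$T=\min\{p/m,\ \lfloor N^{1-\epsilon/2}/p\rfloor\}.$$
Given the sampled strata, the variance is $O\{p/(mN)\}$. Sampling the strata adds no error if $T=p/m$. Otherwise it adds variance at most $C/(mT)\le CN^{\epsilon/2}p/(mN)$. The scheme with the smaller bound gives the stated rate. ∎
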